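\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\title{{\sc\Large Bounds on the Joint Distribution of Individual Treatment Effects:}\\
{\it\Large Kolmogorov's problem for any number of treatments, with application to the Individually Optimal Dose}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the following form of a problem of Kolmogorov: given the marginal distribution of the potential outcome $Y_t$ under each treatment $t$, find the possible values of the joint distribution function of the individual treatment effects $Y_s-Y_t$. For two treatments the answer is given by the Makarov bounds. We solve the problem for any finite number of treatments and arbitrary marginals. The upper bound is the length of a shortest path and is achieved by an explicit joint distribution. The lower bound is a Bonferroni bound. The shortest path theorem applies to every closed event preserved by coordinatewise minima and maxima, allows any maintained restriction of the same kind, and extends to a continuum of doses. Among full-dimensional convex conditions on treatment contrasts, systems of pairwise comparisons are the only ones for which bounds of Makarov's type are always sharp.

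We then turn to dose-ranging experiments. When each unit's response is single-peaked in the dose, we characterize the entire set of compatible distributions of the individually optimal dose. We also give a finite-sample, distribution-free upper confidence limit for the fraction of units whose response is monotone.
\end{abstract}

\section{Introduction}

Kolmogorov asked how large and how small $P(X+Y\le z)$ can be when only the distributions of $X$ and $Y$ are known. The answer was found by \citet{makarov} and \citet{rusch}, and rederived with copulas by \citet{frank}. \citet{wd} transferred it to differences, and \citet{fanpark} used it to bound the distribution of the individual treatment effect (ITE) in a two-arm experiment. \citet{zr24} corrected the lower bound for outcomes with atoms and examined when each bound is achieved. \citet{zr25} went on to treat the mass function of the ITE and prediction intervals.

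Many experiments have more than two arms, and the natural questions then involve several effects at once. For what fraction of units does every increase in dose help? For what fraction are all treatments within a given margin of each other? How is the best dose distributed in the population? Two-arm bounds can miss the answer entirely, as Example~\ref{ex:one} shows. The general theory is also much weaker beyond two variables. With two variables the sharp bound for any Borel event is a union bound \citep{strassen,kellerer}, but this fails with three; see \citet{cwb} for a recent account. For sums of many variables the sharp bound is NP-hard to compute \citep{kf}, and known formulas rely on assumptions such as monotone densities \citep{ww}.

We show that these questions have exact answers, with no assumption on the marginals:
\begin{itemize}
\item[(i)] For a class of events that we call lattice events, the sharp upper bound is the length of a shortest path. This remains true under any maintained restriction from the same class, and for any set of treatments, finite or not (Theorem~\ref{thm:main} and Corollary~\ref{cor:max}).
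\item[(ii)] Both Makarov bounds extend to the joint distribution function of all pairwise effects (Theorem~\ref{thm:diff}). They extend to no other full-dimensional convex condition on contrasts (Theorem~\ref{thm:converse}).
\item[(iii)] Under single-peaked response, the whole set of compatible distributions of the optimal dose is determined by explicit lower bounds on the probabilities of intervals of doses (Theorem~\ref{thm:peak}).
\end{itemize}

The closest earlier results concern a single effect under monotone treatment response \citep{manski}. \citet{kim} gives sharp bounds for two arms. \citet{cwa} construct optimal couplings by algorithms, and also treat intermediate levels of treatment. Their problem is a special case of (i). Table~\ref{tab:prior} in the Appendix gives a comparison.

Our tools are classical. The duality between shortest paths and potentials, and K\H{o}nig's matching theorem, are in \citet{schrijver}. For finite supports and no maintained restriction, (i) is closely related to the packing of cuts in a network \citep{fulkerson} and to greedy algorithms on sublattices \citep{qst}. The lower bound in (ii) uses disjoint tail events, as \citet{lairobbins} did for maxima. The main observation is that, once the population is divided into two classes, ranks may be taken to be preserved within each class. Every remaining constraint then bounds a difference of two unknowns. We do not characterize the whole distribution of a single ITE, and we do not treat sums of three or more variables.

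Section~\ref{sec:bounds} derives the bounds and Section~\ref{sec:sharp} proves that they are sharp. Section~\ref{sec:diff} treats pairwise differences. Section~\ref{sec:causal} contains the applications to dose response, a worked example and the confidence limit.

\section{Bounds on lattice events}\label{sec:bounds}

Let $T$ be any nonempty set of treatments, and let $F_t$, $t\in T$, be right-continuous distribution functions on $\R$. A \emph{coupling} is a family $Y=(Y_t)_{t\in T}$ of random variables on one probability space with $P(Y_t\le a)=F_t(a)$. We write $x_+=\max(x,0)$.

Let $V=(T\times\R)\cup\{\bot,\top\}$. One may picture a vertical line for each treatment, with all the lines joined at a bottom point $\bot$ (level $-\infty$) and a top point $\top$ (level $+\infty$). For $v=(t,a)$ put
\[
E_v=\{y\in\R^T:y_t\le a\},\qquad F(v)=F_t(a).
\]
Also put $E_\bot=\emptyset$, $F(\bot)=0$, $E_\top=\R^T$ and $F(\top)=1$.

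\begin{definition}[Lattice event]
A \emph{rule} $v\Rightarrow w$ is an ordered pair of elements of $V$. A point $y$ obeys it if $y\in E_v$ implies $y\in E_w$. A \emph{lattice event} is the set of points that obey a given collection of rules. The collection is always taken to contain the trivial rules $\bot\Rightarrow v$, $v\Rightarrow\top$, and $(t,a)\Rightarrow(t,b)$ for $a\le b$.
\end{definition}

The condition $y_s-y_t\le\delta$ is given by the rules $(t,a)\Rightarrow(s,a+\delta)$, $a\in\R$. The condition $y_s\le\varphi(y_t)$ with $\varphi$ nondecreasing is handled in the same way, and any intersection of lattice events is a lattice event. Monotone response, Lipschitz response and bounds on the effects are therefore all included. The name comes from the following version of a result of \citet{topkis}.

\begin{proposition}
If $T$ is finite, every closed set $L\subseteq\R^T$ that is preserved by coordinatewise minima and maxima is a lattice event.
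\end{proposition}
\begin{proof}
Suppose that $x$ obeys every rule obeyed by all points of $L$, and let $\varepsilon>0$. For $s,t\in T$, the point $x$ violates $(t,x_t+\varepsilon)\Rightarrow(s,x_s-\varepsilon)$. Hence some $y^{st}\in L$ has $y^{st}_t\le x_t+\varepsilon$ and $y^{st}_s>x_s-\varepsilon$. The point $\max_s\min_t y^{st}$ lies in $L$ and is within $\varepsilon$ of $x$ in every coordinate. Since $L$ is closed, $x\in L$.
\end{proof}

We work with two lattice events $L$ and $M$ at once. In most applications $L$ is the event of interest and $M$ is a maintained restriction, with $M=\R^T$ if there is none.

\begin{definition}[Split]
An $(L,M)$-\emph{split} is a coupling $Y$ together with an event $B$ such that, almost surely, $Y\in L$ on $B$ and $Y\in M$ off $B$. Its \emph{profile} is the function $A(v)=P(B\cap\{Y\in E_v\})$. In particular $A(\top)=P(B)$.
\end{definition}

\begin{definition}[Paths and potentials]
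Form a directed graph on $V$ with
\begin{enumerate}
\item an edge $w\to v$ of length $0$ for each rule $v\Rightarrow w$ of $L$;
\item an edge $v\to w$ of length $F(w)-F(v)$ for each rule $v\Rightarrow w$ of $M$.
\end{enumerate}
Let $d(v,w)$ be the infimum of the lengths of finite paths from $v$ to $w$. A \emph{potential} is a function $A:V\to\R$ with $A(\bot)=0$ such that, for every edge $v\to w$, $A(w)-A(v)$ is at most the length of the edge.
\end{definition}

When $M=\R^T$ the graph is easy to describe. Climbing line $t$ from level $a$ to level $b$ costs $P(a<Y_t\le b)$. Descending is free, and the rules of $L$ provide free crossings between the lines.

\begin{proposition}\label{prop:valid}
The profile of a split is a potential. Consequently $A(w)-A(v)\le d(v,w)$ for all $v,w\in V$, and
\begin{equation}\label{eq:valid}
-d(\top,\bot)\le P(B)\le d(\bot,\top).
\end{equation}
\end{proposition}
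\begin{proof}
A rule $v\Rightarrow w$ of $L$ holds on $B$, so $A(v)\le A(w)$. A rule $v\Rightarrow w$ of $M$ holds off $B$, so $F(v)-A(v)\le F(w)-A(w)$. These are the inequalities for the two kinds of edges. The other claims follow by adding them along paths.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

We follow the terminology of \citet{zr24}. A bound is \emph{best-possible} if it equals the relevant supremum or infimum, and \emph{achievable} if some joint distribution attains it. A family of bounds is \emph{uniformly sharp} if one joint distribution attains all its members.

\subsection{What the two-arm bounds miss}

\begin{exmp}\label{ex:one}
For $k=1,\dots,K$, let $Y_k$ be uniform on $\{1,\dots,K\}\setminus\{k\}$. For every $i<j$, the Makarov upper bound on $P(Y_i\le Y_j)$ is $1-1/(K-1)$. Yet $P(Y_1\le\dots\le Y_K)=0$ under every coupling, because a nondecreasing map of $\{1,\dots,K\}$ to itself has a fixed point.
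\end{exmp}

\begin{exmp}\label{ex:two}
Let $Y_1,Y_2,Y_3$ be uniform on $\{0,2\}$, $\{1,3\}$ and $\{2,4\}$, and assume $Y_1\le Y_2\le Y_3$. The two outer arms alone allow $P(Y_3=Y_1)$ to be anywhere in $[0,1/2]$. The middle arm forces it to be $0$.
\end{exmp}

\subsection{Every potential is achieved}

\begin{theorem}\label{thm:potential}
Let $A$ be a potential and $p=A(\top)$. On $(0,1)\setminus\{p\}$ with Lebesgue measure, define
\begin{equation}\label{eq:coupling}
Y_t(u)=\begin{cases}
\inf\{a:A(t,a)\ge u\}, & u<p,\\
\inf\{a:F_t(a)-A(t,a)\ge u-p\}, & u>p.
\end{cases}
\end{equation}
Then $Y$ and $B=(0,p)$ form an $(L,M)$-split with profile $A$.
\end{theorem}
\begin{proof}
Read $(t,-\infty)$ as $\bot$ and $(t,\infty)$ as $\top$. The trivial rules belong to both $L$ and $M$, so
\[
0\le A(t,b)-A(t,a)\le F_t(b)-F_t(a),\qquad -\infty\le a\le b\le\infty .
\]
Thus $0\le p\le1$, and both $A(t,\cdot)$ and $F_t-A(t,\cdot)$ are nondecreasing and right-continuous. They tend to $0$ at $-\infty$, and to $p$ and $1-p$ respectively at $+\infty$. It follows that \eqref{eq:coupling} is finite and that, for every $v\in V$,
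\begin{equation}\label{eq:iff}
Y(u)\in E_v\iff
\begin{cases}
u\le A(v), & u<p,\\
u-p\le F(v)-A(v), & u>p.
\end{cases}
\end{equation}
Hence $P(B\cap\{Y\in E_v\})=A(v)$ and $P(Y\in E_v)=F(v)$.

If $v\Rightarrow w$ is a rule of $L$, then $A(v)\le A(w)$, so by \eqref{eq:iff} $Y(u)$ obeys the rule for every $u<p$. If it is a rule of $M$, then $F(v)-A(v)\le F(w)-A(w)$, so $Y(u)$ obeys it for every $u>p$. There are no exceptional null sets, so the number of rules is immaterial.
\end{proof}

\subsection{The shortest path theorem}

\begin{theorem}\label{thm:main}
Let $T$ and the marginals be arbitrary, and let $L,M$ be lattice events.

\noindent(i) An $(L,M)$-split exists if and only if no closed path has negative length.

\noindent(ii) In that case the possible values of $P(B)$ form the closed interval $[-d(\top,\bot),\,d(\bot,\top)]$.

\noindent(iii) For $p$ in this interval, the profile of every split with $P(B)=p$ satisfies
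\[
\max\{-d(v,\bot),\,p-d(v,\top)\}\le A(v)\le\min\{d(\bot,v),\,p+d(\top,v)\}.
\]
Each of these two bounds is uniformly sharp over $v\in V$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:valid} gives the necessity in (i) and the validity of all the bounds.

Suppose that no closed path has negative length, so that $d(v,v)=0$. The path $v\to\bot\to w$ shows that $d(v,w)\le1$. Since $d(v,w)+d(w,v)\ge0$, the function $d$ is finite and the interval in (ii) is nonempty.

Fix $p$ in this interval. By the triangle inequality, for each $x\in V$ the functions $d(x,\cdot)$ and $-d(\cdot,x)$ satisfy all the edge inequalities. Adding constants and taking minima or maxima preserves these inequalities. Hence both bounds in (iii) satisfy them. By the choice of $p$, both bounds equal $0$ at $\bot$ and $p$ at $\top$. They are therefore potentials, and Theorem~\ref{thm:potential} provides the required splits.
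\end{proof}

\begin{corollary}\label{cor:max}
Suppose that $L\subseteq M$ and that some coupling lies in $M$ almost surely. Over all such couplings,
\[
\max P(Y\in L)=d(\bot,\top),\qquad \max P(Y\in L,\ Y_t\le a)=d(\bot,(t,a)).
\]
The coupling \eqref{eq:coupling} with $A=d(\bot,\cdot)$ attains all these maxima at once.\footnote{If $T$ is uncountable, $\{Y\in L\}$ need not be measurable, and these probabilities are read as inner probabilities.}
\end{corollary}
\begin{proof}
A coupling in $M$ and any event $B\subseteq\{Y\in L\}$ form a split. Conversely, in any split $Y\in M$ almost surely, and $Y\in L$ on $B$. Apply Proposition~\ref{prop:valid}, and then Theorem~\ref{thm:potential} to the potential $d(\bot,\cdot)$.
\end{proof}

\begin{remark}
Suppose there are $K$ arms, each with at most $\ell$ possible outcomes. Levels of a line with no mass between them can be merged, which leaves at most $K(\ell-1)+2$ vertices. One shortest path computation on this graph replaces a linear program with $\ell^K$ unknowns.
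\end{remark}

\subsection{Examples revisited}

For the event $y_1\le\dots\le y_K$, the free crossings are $(i,a)\to(j,a)$ with $i<j$. In Example~\ref{ex:one}, climb line $1$ to level $1$, cross to line $2$, climb to level $2$, and continue in this way until line $K$ reaches $\top$. This path has length $0$.

In Example~\ref{ex:two}, adding the condition $y_3-y_1\le0$ creates the crossings $(3,a)\to(1,a)$, so a path can change lines freely. Each level carries no mass in at least one arm, and again there is a path of length $0$.

\section{Sharp bounds on the differences}\label{sec:diff}

Let $T=\{1,\dots,K\}$ with $K\ge2$. For $\delta=(\delta_{ij})_{i\ne j}$ with entries in $(-\infty,\infty]$, put
\[
L(\delta)=\{y:y_i-y_j\le\delta_{ij}\text{ for all }i\ne j\},\qquad J(\delta)=P(Y\in L(\delta)).
\]
Thus $J$ is the joint distribution function of all the differences.

\begin{theorem}\label{thm:diff}
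For arbitrary marginals, the best-possible bounds on $J(\delta)$ are
\begin{align}
\overline J(\delta)&=\inf\sum_{k=1}^m P(a_k<Y_{i_k}\le b_k),\label{eq:upper}\\
\underline J(\delta)&=\sup\Big\{1-\sum_{i=1}^K\big[P(Y_i<a_i)+P(Y_i>b_i)\big]\Big\}_+ .\label{eq:lower}
\end{align}
The infimum is over $m\ge1$, treatments $i_1,\dots,i_m$ with $i_k\ne i_{k+1}$, and real $b_1,\dots,b_{m-1}$, where
\[
a_1=-\infty,\qquad a_{k+1}=b_k-\delta_{i_ki_{k+1}},\qquad b_m=\infty .
\]
The supremum is over $a,b\in\R^K$ with $b_i-a_j\le\delta_{ij}$ for all $i\ne j$. The upper bound is always achievable.
\end{theorem}

Take $K=2$, $\delta_{12}=\delta$ and $\delta_{21}=\infty$. Then \eqref{eq:upper} is the Makarov upper bound, and \eqref{eq:lower} is $\sup_a\{F_1(a+\delta)-P(Y_2<a)\}_+$, the corrected lower bound of \citet{zr24}. As they show, the lower bound need not be achievable.

For general $K$, \eqref{eq:lower} is the exact worst-case coverage of a system of simultaneous prediction intervals for the pairwise effects. It shows that such coverage can always be certified by Bonferroni's inequality, applied to one interval for each arm.

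\subsection{Proof of Theorem~\ref{thm:diff}}

\emph{Upper bound.} Apply Corollary~\ref{cor:max} with $L=L(\delta)$ and $M=\R^K$. All lengths are nonnegative, so it suffices to consider paths that meet $\bot$ and $\top$ only at their ends. The crossings are $(i,b)\to(j,b-\delta_{ij})$, and the cheapest way to move along line $i$ from level $a$ to level $b$ costs $P(a<Y_i\le b)$. Hence $d(\bot,\top)$ equals \eqref{eq:upper}.

\emph{Lower bound.} Call $(a,b)$ admissible if $b_i-a_j\le\delta_{ij}$ for all $i\ne j$. Let $\beta$ be the infimum of the sum in \eqref{eq:lower} over admissible pairs. For such a pair, $\prod_i[a_i,b_i]\subseteq L(\delta)$, so \eqref{eq:lower} is valid. For each integer $n\ge2$ we construct a coupling with
\begin{equation}\label{eq:goal}
P(Y\notin L(\delta))\ge\min(1,\beta)-2K/n .
\end{equation}

Let $Q_i$ be the quantile function of $F_i$. For each arm $i$ and $r=1,\dots,n-1$, create an upper node with value $Q_i(1-r/n)$ and a lower node with value $Q_i(r/n)$. Join an upper node of arm $i$ to a lower node of arm $j\ne i$ if the first value minus the second exceeds $\delta_{ij}$. By K\H{o}nig's theorem, this bipartite graph has a matching and a vertex cover of the same size $m$.

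We claim that $m\ge n\min(1,\beta)-2K$. This is clear if the cover contains all the upper nodes or all the lower nodes of some arm. Otherwise, let $r_i$ and $r_i'$ be the smallest indices of an uncovered upper node and an uncovered lower node of arm $i$, and let $b_i$ and $a_i$ be their values. No edge joins two uncovered nodes, so $(a,b)$ is admissible. Moreover $P(Y_i>b_i)\le r_i/n$ and $P(Y_i<a_i)\le r_i'/n$. Therefore
\[
n\beta\le\sum_i(r_i+r_i')\le m+2K,
\]
which proves the claim.

Keep $m'=\min(m,n)$ edges of the matching. Suppose that they use $h_i$ upper nodes and $l_i$ lower nodes of arm $i$. No edge uses an arm twice, so $h_i+l_i\le n$. Replace these nodes, in order, by the upper nodes with indices $1,\dots,h_i$ and the lower nodes with indices $1,\dots,l_i$. Upper values can only increase and lower values can only decrease, so we still have a matching.

Let $I_c=((c-1)/n,c/n)$. Associate the upper node of index $r$ with the cell $I_{n+1-r}$, on which $Q_i$ is at least the value of the node. Associate the lower node of index $r$ with $I_r$, on which $Q_i$ is at most its value. Since $h_i+l_i\le n$, the cells used in arm $i$ are distinct. We can thus form an $n\times K$ array in which each column is a permutation of $I_1,\dots,I_n$, and each of the first $m'$ rows contains the two cells of one matching edge.

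Choose a row uniformly, draw $U_i$ uniformly from its $i$th cell, and set $Y_i=Q_i(U_i)$. This is a coupling, and $Y\notin L(\delta)$ in each of the first $m'$ rows. This proves \eqref{eq:goal}. Letting $n\to\infty$ completes the proof. \qed

\subsection{For which contrasts are such bounds sharp?}

For a Borel set $C\subseteq\R^K$, let $\mathcal U(C)$ be the infimum of $\sum_iP(Y_i\in S_i)$ over Borel sets $S_1,\dots,S_K$ such that every $y\in C$ has $y_i\in S_i$ for some $i$. The union bounds
\begin{equation}\label{eq:union}
1-\mathcal U(C^c)\le P(Y\in C)\le\mathcal U(C)
\end{equation}
are the general form of Makarov's bounds. We say that $C$ is a condition on contrasts if it is unchanged by adding the same constant to every coordinate.

\begin{theorem}\label{thm:converse}
Let $C$ be a closed convex condition on contrasts with nonempty interior. The following are equivalent:

\noindent(i) $C=L(\delta)$ for some $\delta$;

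\noindent(ii) the upper bound in \eqref{eq:union} is best-possible for all marginals;

\noindent(iii) the lower bound in \eqref{eq:union} is best-possible for all marginals.

\noindent If (i) fails, there are marginals for which \eqref{eq:union} gives $[0,1]$, although $1/4\le P(Y\in C)\le3/4$ under every coupling.
\end{theorem}
\begin{proof}
Assume (i). If $y\in L(\delta)$ had $y_{i_k}\notin(a_k,b_k]$ for every $k$ in \eqref{eq:upper}, induction would give $y_{i_k}>b_k$ for every $k$. This is impossible because $b_m=\infty$. Hence $\mathcal U(C)\le\overline J(\delta)$. Taking $S_i=[a_i,b_i]^c$ gives $1-\mathcal U(C^c)\ge\underline J(\delta)$. Theorem~\ref{thm:diff} now yields (ii) and (iii).

Assume that (i) fails. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique \citep[Theorem 18.8]{rock}. The entries of every normal vector to $C$ sum to zero. If each of these half-spaces involved only two coordinates, (i) would hold. So there is a boundary point $x$ with a unique outward normal direction $c$ that has at least three nonzero entries, say $c_1,c_2,c_3$.

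The convex cone generated by $C-x$ has closure $\{z:c\cdot z\le0\}$, and so it contains $\{z:c\cdot z<0\}$. Thus, for small $\varepsilon>0$, the point $x+\varepsilon z$ lies in $C$ if $c\cdot z<0$ and outside $C$ if $c\cdot z>0$. Let each of $\xi_1,\xi_2,\xi_3$ be uniform on $\{0,1\}$, and put
\[
Y_i=x_i+\varepsilon(\xi_i-\tfrac12)/c_i\quad(i\le3),\qquad Y_i=x_i\quad(i>3).
\]
For small $\varepsilon$ we have $Y\in C$ if and only if $\xi_1+\xi_2+\xi_3\le1$. Markov's inequality, applied to $\sum_i\xi_i$ and to $\sum_i(1-\xi_i)$, gives $1/4\le P(Y\in C)\le3/4$.

On the other hand, sets $S_i$ of total probability less than $1$ capture at most one value of one $\xi_i$. Each $\xi_i$ takes both values among the four patterns in $C$, and also among the four patterns outside $C$. Hence $\mathcal U(C)=\mathcal U(C^c)=1$.
\end{proof}

\section{A causal perspective}\label{sec:causal}

Now let $Y_t$ be the potential outcome of a unit under treatment $t$. We assume consistency and no interference, so that a randomized experiment identifies each $F_t$.

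\subsection{One effect under a maintained restriction}

Let $M$ be a lattice event compatible with the marginals, such as monotone or Lipschitz response, and assume $Y\in M$. Let $\Delta=Y_t-Y_s$. Write $d_{\le\delta}$ and $d_{\ge\delta}$ for the values of $d(\bot,\top)$ when $L$ is $M\cap\{y_t-y_s\le\delta\}$ and $M\cap\{y_t-y_s\ge\delta\}$ respectively.

\begin{corollary}
Given the marginals of all the arms,
\begin{align*}
\max P(\Delta\le\delta)&=d_{\le\delta}, & \sup P(\Delta<\delta)&=\lim_{\eta\uparrow\delta}d_{\le\eta},\\
\min P(\Delta<\delta)&=1-d_{\ge\delta}, & \inf P(\Delta\le\delta)&=1-\lim_{\eta\downarrow\delta}d_{\ge\eta}.
\end{align*}
\end{corollary}
\begin{proof}
The left column is Corollary~\ref{cor:max}. For the right column, write $P(\Delta<\delta)=\sup_{\eta<\delta}P(\Delta\le\eta)$ and $P(\Delta\le\delta)=\inf_{\eta>\delta}P(\Delta<\eta)$, and interchange the two suprema or the two infima.
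\end{proof}

\subsection{The fraction with a monotone response}

Let $T\subseteq\R$ be any set of doses, with no maintained restriction. For $b\in(-\infty,\infty]$ define
\[
S(b)=\inf\sum_{k=1}^mP(a_{k-1}<Y_{t_k}\le a_k),
\]
where the infimum is over all staircases, that is, over $t_1\le\dots\le t_m$ in $T$ and $-\infty=a_0\le\dots\le a_m=b$.

\begin{corollary}\label{cor:mono}
The largest possible probability that $t\mapsto Y_t$ is nondecreasing is $S(\infty)$. If $T$ has a largest element $t^*$, the largest possible probability that it is nondecreasing and $Y_{t^*}\le b$ is $S(b)$.
\end{corollary}
\begin{proof}
We use Corollary~\ref{cor:max}. Each staircase gives a path of the same length. Conversely, stop a given path when its level is first at least $b$, and start it at its last earlier visit to $\bot$. Along this portion the dose never decreases. From each climb keep only the part that lies above all earlier levels and not above $b$. The result is a staircase of no greater length.
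\end{proof}

\subsection{The distribution of the individually optimal dose}

Let $T=\{1,\dots,K\}$. Suppose that each unit's response is single-peaked, so that there is a random dose $N$ with
\begin{equation}\label{eq:peak}
Y_1\le\dots\le Y_N\ge\dots\ge Y_K .
\end{equation}
Then $N$ is an optimal dose for the unit. We make no assumption about how ties are broken. Call a distribution $\pi$ on $\{1,\dots,K\}$ \emph{compatible} if it is the distribution of such an $N$ under some coupling.

There are now $K$ classes of units, so Theorem~\ref{thm:main} does not apply directly. However, the classes $\{N\ge k\}$ are nested, and this lets us extend the argument. For $j<k$ and real $a=(a_j,\dots,a_{k-1})$, put
\[
G_{jk}(a)=\sum_{i=j}^{k-1}\{F_i(a_i)-F_{i+1}(a_i)\}_+-\sum_{i=j+1}^{k-1}\{F_i(a_i)-F_i(a_{i-1})\}_+ .
\]

\begin{theorem}\label{thm:peak}
For arbitrary marginals, $\pi$ is compatible if and only if, for all $1\le j<k\le K$,
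\begin{align*}
0&\ge\sup_a\{G_{jk}(a)-F_j(a_j)\},\\
\pi(N>j)&\ge\sup_aG_{jk}(a),\\
\pi(N<k)&\ge\sup_a\{G_{jk}(a)-F_j(a_j)+F_k(a_{k-1})\},\\
\pi(j<N<k)&\ge\sup_a\{G_{jk}(a)+F_k(a_{k-1})-1\}.
\end{align*}
\end{theorem}
\begin{proof}
Write $s_k=\pi(N\ge k)$ and $D_k=(F_k-F_{k+1})_+$. Together, the four inequalities say that for all $j<k$ and all $a$,
\begin{equation}\label{eq:single}
\min\{F_j(a_j),s_{j+1}\}-G_{jk}(a)\ge\{F_k(a_{k-1})+s_k-1\}_+ .
\end{equation}

\emph{Necessity.} Let $R_k(x)=P(N\ge k,\,Y_k\le x)$. On $\{N>k\}$ we have $Y_k\le Y_{k+1}$, and $Y_k<Y_{k+1}$ implies $N>k$. Therefore
\[
P(N>k,\,Y_k\le x)-R_{k+1}(x)=P(Y_k\le x<Y_{k+1})\ge D_k(x).
\]
This gives the first of the following inequalities, and the second is immediate:
\[
R_{k+1}(x)\le\min\{R_k(x),s_{k+1}\}-D_k(x),\qquad
R_k(z)\le R_k(x)+\{F_k(z)-F_k(x)\}_+ .
\]
Applying them alternately at the levels $a_{k-1},\dots,a_j$ yields
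\[
R_k(a_{k-1})\le\min\{R_j(a_j),s_{j+1}\}-G_{jk}(a).
\]
Since $R_j\le F_j$ and $R_k\ge(F_k+s_k-1)_+$, \eqref{eq:single} follows.

\emph{Sufficiency.} Assume \eqref{eq:single}. Set $R_1=F_1$ and define recursively
\begin{gather*}
R_k'=\min(R_k,s_{k+1}),\qquad \psi_k=R_k'-D_k,\\
R_{k+1}(z)=\inf_{x\in\R}\big[\psi_k(x)+\{F_{k+1}(z)-F_{k+1}(x)\}_+\big].
\end{gather*}
Expanding the recursion shows that $\psi_k(x)$ is the infimum of $c_j-G_{j,k+1}(a)$ over $j\le k$ and vectors $a$ with $a_k=x$. Here $c_1=\min\{F_1(a_1),s_2\}$, and $c_j=s_{j+1}$ for $j>1$. By \eqref{eq:single}, $\psi_k\ge(F_{k+1}+s_{k+1}-1)_+$. As the positive part is subadditive,
\[
R_{k+1}\ge(F_{k+1}+s_{k+1}-1)_+ .
\]
Taking $x=z$ gives $R_{k+1}\le\psi_k\le s_{k+1}$. Letting $x\to-\infty$ gives $R_{k+1}\le F_{k+1}$, because $\psi_k\le R_k\le F_k$ by induction. Finally, the increments of $R_{k+1}$ lie between $0$ and those of $F_{k+1}$, since this holds for each function in the infimum.

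These facts show that $R_k$ and $F_k-R_k$ are the distribution functions of measures with masses $s_k$ and $1-s_k$. The function $R_k'$ describes the lowest part, of mass $s_{k+1}$, of the first measure. The inequality $R_{k+1}\le R_k'-D_k$ says that
\begin{equation}\label{eq:order}
R_{k+1}\le R_k',\qquad F_{k+1}-R_{k+1}\ge F_k-R_k' .
\end{equation}

We now construct $Y_k\sim F_k$ and decreasing events $B_k$ with $P(B_k,\,Y_k\le x)=R_k(x)$. Start with $Y_1\sim F_1$, and let $B_1$ be the whole space. Given $Y_k$ and $B_k$, retain each unit of $B_k$ with probability $(dR_k'/dR_k)(Y_k)$, and call the resulting event $B_{k+1}$. Then $P(B_{k+1},\,Y_k\le x)=R_k'(x)$.

By \eqref{eq:order} and the quantile coupling, we can draw $Y_{k+1}\ge Y_k$ on $B_{k+1}$ with sub-distribution function $R_{k+1}$. Likewise we can draw $Y_{k+1}\le Y_k$ off $B_{k+1}$ with sub-distribution function $F_{k+1}-R_{k+1}$. Let $N$ be the largest $k$ for which $B_k$ occurs. Then \eqref{eq:peak} holds and $P(N\ge k)=s_k$.
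\end{proof}

The compatible set is therefore a polytope defined by $O(K^2)$ inequalities. It is empty exactly when the marginals refute single-peaked response. For $K=2$ the inequalities reduce to the two Makarov bounds at $\delta=0$. By comparison, the compatible distributions of a sum of two uniform variables are characterized by joint bounds on arbitrarily many thresholds \citep{ck}.

Pointwise bounds on the distribution function of $N$ do not suffice. Take binary outcomes with success probabilities $0.3$, $0.8$ and $0.3$. Each of $P(N=1)$ and $P(N=3)$ can equal $1/2$, but the last inequality of the theorem requires $P(N=2)\ge0.2$.

\subsection{Application to a ternary outcome}

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
Dose $k$ & $P(Y_k=0)$ & $P(Y_k=1)$ & $P(Y_k=2)$\\
\midrule
1 & 0.3 & 0.5 & 0.2\\
2 & 0.5 & 0.1 & 0.4\\
3 & 0.2 & 0.6 & 0.2\\
\bottomrule
\end{tabular}
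\caption{Marginals in a three-arm experiment.}\label{tab:ex}
\end{table}

For the marginals in Table~\ref{tab:ex}, the Makarov upper bounds on $P(Y_1\le Y_2)$, $P(Y_2\le Y_3)$ and $P(Y_1\le Y_3)$ are $0.8$, $0.8$ and $1$. Corollary~\ref{cor:mono} gives
\[
P(Y_1\le Y_2\le Y_3)\le P(Y_1=0)+P(Y_2=1)+P(Y_3=2)=0.6 .
\]
The coupling \eqref{eq:coupling} achieves this value. It puts masses $0.2$, $0.1$, $0.1$ and $0.2$ on $(0,0,0)$, $(0,0,1)$, $(1,1,1)$ and $(1,2,2)$.

Under single-peaked response, Theorem~\ref{thm:peak} shows that the compatible distributions of the optimal dose are exactly those with
\[
0.2\le P(N=1)\le0.5,\qquad 0.3\le P(N=3)\le0.6 .
\]
Applying the Makarov bounds to adjacent arms gives only the intervals $[0.2,0.8]$ and $[0.3,0.8]$.

\subsection{Inference}

Suppose that $\delta_{ij}=\infty$ whenever $i>j$, as is the case for the event $Y_1\le\dots\le Y_K$. Let $\theta=\overline J(\delta)$. Let $\widehat\theta$ be the same bound computed from the empirical marginals of independent random samples of sizes $n_1,\dots,n_K$. Let $H_1,\dots,H_K$ be the empirical distribution functions of independent uniform samples of these sizes, and put
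\[
W(p)=\inf_{0=u_0\le\dots\le u_K=p}\ \sum_{k=1}^K\{H_k(u_k)-H_k(u_{k-1})\}.
\]
The distribution of $W(p)$ does not involve the marginals and can be simulated. Denote its $\alpha$-quantile by $q_\alpha(p)$.

\begin{theorem}
For all marginals and all $x$, $P(\widehat\theta\le x)\le P(W(\theta)\le x)$. Hence $\sup\{p:q_\alpha(p)\le\widehat\theta\}$ is an upper confidence limit for $\theta$, and so for $J(\delta)$, with coverage at least $1-\alpha$. For the event $Y_1\le\dots\le Y_K$ and each value of $\theta$, there are marginals for which $\widehat\theta$ has exactly the distribution of $W(\theta)$.
\end{theorem}
\begin{proof}
Let $g_1,\dots,g_K$ be the functions \eqref{eq:coupling} for $A=d(\bot,\cdot)$. They are nondecreasing on $(0,\theta)$, and $g_i\le g_j+\delta_{ij}$ there. Generate the sample in arm $k$ by applying $g_k$ to the $k$th uniform sample. Almost surely no uniform observation equals $\theta$.

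Fix the samples. By Corollary~\ref{cor:mono} there is a vector $Z$ with marginals $H_1,\dots,H_K$ such that $Z_1\le\dots\le Z_K<\theta$ with probability $W(\theta)$. On that event,
\[
g_i(Z_i)\le g_i(Z_j)\le g_j(Z_j)+\delta_{ij}\qquad(i<j).
\]
The vector $(g_k(Z_k))_k$ has the empirical marginals, so $\widehat\theta\ge W(\theta)$. In particular $q_\alpha(\theta)\le\widehat\theta$ with probability at least $1-\alpha$.

For the last claim, let $U_1,\dots,U_K$ be uniform and put $Y_k=U_k$ for $k<K$. Put $Y_K=U_K$ if $U_K\le\theta$, and $Y_K=-1$ otherwise. Then $Y$ is nondecreasing exactly when $U_1\le\dots\le U_K\le\theta$. By Corollary~\ref{cor:mono}, the population bound is $\theta$ and the empirical bound is $W(\theta)$.
\end{proof}

\appendix
\section{Comparison with prior work}

\begin{table}[h]
\centering\footnotesize
\begin{tabular}{llll}
\toprule
 & Arms & Target & Restriction\\
\midrule
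\citet{fanpark} & 2 & cdf of one effect & none\\
\citet{zr24} & 2 & cdf of one effect & none\\
\citet{zr25} & 2 & pmf of one effect & none\\
\citet{kim} & 2 & cdf of one effect & on the support\\
\citet{cwa} & 2 or more & cdf of one effect & monotone response\\
\addlinespace
Corollary~\ref{cor:max} & any set & lattice event, upper bound & any lattice event\\
Theorem~\ref{thm:diff} & $K$ & joint cdf of all effects & none\\
Theorem~\ref{thm:peak} & $K$ & whole law of optimal dose & single peak\\
\bottomrule
\end{tabular}
\caption{Settings covered by earlier sharp bounds and by this paper.}\label{tab:prior}
\end{table}

\end{document}
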